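# FAST TRANSFORMS WITH THE GAUSSIAN PHASE TRANSITION FOR EVERY CONVEX FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $A$ is Gaussian, recovery of $\bar u\in\mathbb R^n$ from $A\bar u$ by minimizing a convex functional $J$ has a sharp threshold: the number of rows must exceed the statistical dimension $d_J$ of the descent cone. Large problems require matrices built from fast transforms, for which the general guarantees lose logarithmic factors. We alternate an orthogonal matrix with entries $O(n^{-1/2})$, such as the DCT, with independent random signed permutations. The number of rounds need only grow faster than the iterated logarithm $\log^*n$. We prove that the rows of this product have the Gaussian threshold, up to $o(n)$, for every convex $J$ and every fixed signal that does not minimize $J$. Suppose also that $0$ minimizes $J$ and that the shrinkage parameter is large enough. Then $d_J+\varepsilon n$ rows suffice for the linearized Bregman iteration to recover the signal, at a rate whose constants do not involve $n$. Finally, no ensemble generated by $O(n)$ random bits has the Gaussian threshold for all $J$.

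**AMS subject classifications.** Primary 94A12, 65K05; Secondary 52A22, 60B20, 65T50.

## 1. Introduction

Let $J:\mathbb R^n\to\mathbb R$ be convex, let $A\in\mathbb R^{m\times n}$, and let $f=A\bar u$. We wish to recover $\bar u$ by solving

$$\min_{u\in\mathbb R^n}\{J(u):Au=f\}.\tag{1.1}$$

Cai, Osher and Shen [5] analyzed the linearized Bregman iteration for this problem. Their motivation was the case where $A$ consists of rows of an orthogonal fast transform. In their experiments with partial DCT matrices, the iteration counts hardly depend on $n$. This raises a question that convergence theory alone does not answer: for a general $J$, how many measurements does one lose by insisting on a fast transform?

The benchmark is the Gaussian ensemble. For a closed convex cone $C$ with metric projection $P_C$, the *statistical dimension* is

$$d(C)=\mathbb E\|P_Cg\|^2,\qquad g\sim N(0,I_n).$$

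If $\bar u$ does not minimize $J$, put

$$\mathcal D_J=\{h:J'(\bar u;h)\le0\},\qquad d_J=d(\mathcal D_J).$$

For Gaussian $A$, problem (1.1) passes from failure to success at $m=d_J+O(\sqrt n)$; see [3, 6]. Oymak and Tropp [16] established the same threshold, up to $o(n)$, for a large class of matrices with independent entries.

For fast transforms, the general theorem of Oymak, Recht and Soltanolkotabi [15] covers arbitrary sets, but multiplies the number of rows by a power of $\log n$. Products of randomized transforms remove the logarithms for small sparsity [1]; see also [13]. Donoho and Tanner [8] observed the Gaussian $\ell_1$ threshold for partial Fourier matrices. There are rigorous universality results for structured matrices concerning limiting spectra [4], separable strongly convex penalties [9], coordinatewise iterations [10], and $\ell_1$ minimization with random supports and signs [24]. To our knowledge, the sharp threshold for arbitrary $J$ has not been proved for any ensemble that can be applied in nearly linear time.

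**1.1. The Transform.** Let $F$ be an orthogonal $n\times n$ matrix with $|F_{ij}|\le K/\sqrt n$, where $K$ is fixed. The DCT has $K=\sqrt2$. Let $\Pi_0,\dots,\Pi_r$ be independent, uniformly distributed signed permutation matrices. Define

$$U=\Pi_rF\,\Pi_{r-1}F\cdots\Pi_1F\,\Pi_0,\qquad \frac{r}{\log^*n}\to\infty.\tag{1.2}$$

Here $\log^*n$ is the number of logarithms needed to bring $n$ down to at most $1$. Except in Section 4.3, $A$ consists of the first $m$ rows of $U$, so $AA^T=I$. For the DCT, a product with $A$ or $A^T$ costs $O(rn\log n)$ operations, and $r=(\log^*n)^2$ is admissible. A single round is a familiar scrambled transform; see [7].

Our main result, Theorem 3.5, extends the approximate kinematic formula of [3] from Haar matrices to $U$. For fixed $\varepsilon>0$ and any closed convex cones $C,D$ chosen independently of $U$, with probability $1-o(1)$,

$$
\begin{aligned}
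d(C)+d(D)\le(1-\varepsilon)n&\ \Longrightarrow\ UC\cap D=\{0\},\\
d(C)+d(D)\ge(1+\varepsilon)n&\ \Longrightarrow\ UC\cap D\ne\{0\}.
\end{aligned}
$$

In the first case, the angle between the cones is bounded below in terms of $\varepsilon$ alone.

**1.2. Application to Compressed Sensing.** It follows that (1.1) has its threshold at $m=d_J+o(n)$, and that recovery above the threshold is stable under noise. No separability or symmetry of $J$ is needed, and the signal is deterministic. Total variation, frame-based $\ell_1$ norms and the nuclear norm are all included.

If $0$ minimizes $J$, the linearized Bregman iteration of [5, 23], with step $\delta$ and $\lambda=\mu\delta$, can be written as

$$u^k=\operatorname{prox}_{\lambda J}(A^Tw^k),\qquad w^{k+1}=w^k+\delta(f-Au^k),\qquad w^0=0.\tag{1.3}$$

For $m\ge d_J+\varepsilon n$ and $\lambda$ above an explicit bound, Theorem 4.2 gives an $O(k^{-1/2})$ error estimate whose constants do not involve $n$. For $J=\|\cdot\|_1$, the rate is linear and depends on the ratio of $\lambda$ to the smallest nonzero magnitude in $\bar u$.

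Row sampling and a bounded number of random sign changes cannot give these results. Theorem 4.3 shows that, for $m$ proportional to $n$, every ensemble using $O(n)$ random bits misses the Gaussian threshold by a multiple of $n$ for some norm $J$.

Our results are asymptotic, and the constants in the proofs are large. The threshold is sharp in relative terms only when $d_J$ is of order $n$. We do not determine whether a bounded number of rounds in (1.2) suffices.

**1.3. Organization.** Section 2 proves an uncertainty principle at linear sparsity. Section 3 uses it to compare $U$ with a Haar matrix on events of exponentially small probability, and then treats convex cones. Section 4 contains the applications and the lower bound on randomness.

## 2. An Uncertainty Principle

For real $1\le s\le n$, let $\|x\|_{(s)}$ be the Euclidean norm of the $\lfloor s\rfloor$ largest entries of $x$ in magnitude. Deleting these entries from a unit vector leaves entries of magnitude at most $s^{-1/2}$. Set

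$$\rho_s(W)=\max\{\langle v,Wu\rangle:u,v\text{ are }s\text{-sparse unit vectors}\}.$$

For $0<\eta\le1$, the $s$-sparse unit vectors have an $\eta$-net of cardinality at most

$$\left(3en/(\eta s)\right)^s.\tag{2.1}$$

Let $W_j$ denote a product of $j$ copies of $F$ separated by independent uniform signed permutations. Hoeffding's inequality, applied to the leftmost signs, shows that each entry $w$ of $W_j$ satisfies

$$\mathbb P(|w|>yK/\sqrt n)\le2e^{-y^2/2}.\tag{2.2}$$

This also holds trivially for $j=1$.

We use the following form of Talagrand's inequality. If the rows of $Y\in\mathbb R^{n\times p}$ have norm at most $\beta$, and $\phi$ is convex and 1-Lipschitz in the Frobenius norm, then

$$\mathbb P\big(|\phi(\Pi Y)-\mathbb E\phi(\Pi Y)|>t\big)\le C_0e^{-c_0t^2/\beta^2}\tag{2.3}$$

with absolute constants. Indeed, changing the rows in a set $I$ lowers $\phi$ by at most $2\beta\sum_{i\in I}\|a_i\|$, where the $a_i$ are the rows of a subgradient. Thus the convex distance inequalities [21, Theorems 4.1.1 and 5.1] apply, first to the signs and then, after averaging over the signs, to the permutation.

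**2.1. Level Sets.** In the next two lemmas, $L_*\le L\le n^{3/4}$, where $L_*$ is a sufficiently large constant depending on $K$. Write

$$\ell=\log L,\qquad s=\frac nL,\qquad s_+=\frac n{\ell^9},\qquad s_-=\frac n{L\ell^4}.$$

Call an orthogonal matrix $W$ *tame* if the sum of the squares of its entries exceeding $\ell/\sqrt n$ in magnitude is at most $n/L^3$. The matrix $F^T$ is tame. By (2.2) and Markov's inequality, $W_j$ is tame with probability at least $1-1/L$.

The first lemma is a version of Maurey's empirical method, as used for restricted isometries in [11, 20].

**Lemma 2.1.** *Let $W$ be tame and $\ell^2/\sqrt n\le t\le s_-^{-1/2}$. There is a family of at most $\exp(4/(\ell^4t^2))$ index sets, each of size at most $17/t^2$, with the following property. For every $s_+$-sparse unit vector $u$, one of these sets contains all but at most $1/(\ell^3t^2)$ elements of $\{i:|(Wu)_i|\ge t\}$.*

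*Proof.* Put $q=t^2n/(\ell^4\sqrt{s_+})$. Round the entries of $u$ independently and without bias to adjacent multiples of $q$, and call the result $\tilde u$. Then

$$|\tilde u_i-u_i|\le q,\qquad \operatorname{Var}\tilde u_i\le q|u_i|,\qquad \mathbb E\|\tilde u\|_1\le\sqrt{s_+}.$$

Write $W=W'+W''$, where $W''$ holds the entries exceeding $\ell/\sqrt n$ in magnitude.

Each coordinate of $W'(\tilde u-u)$ is a sum of independent centered terms, with total variance at most $t^2/\ell^2$. The terms are bounded by $t^2\ell^{3/2}\le t/\ell^2$, because $t\le\ell^2L^{-1/6}$. By Bernstein's inequality, the coordinate exceeds $t/8$ in magnitude with probability at most $L^{-2}$. Also, since $t^2\le\ell^4L/n$,

$$\mathbb E\|W''(\tilde u-u)\|^2\le q^2n/L^3\le\ell^9/L.$$

Call $i$ bad if $|(W(\tilde u-u))_i|>t/4$. The expected number of bad indices is at most

$$\frac n{L^2}+\frac{64\ell^9}{Lt^2}\le\frac1{4\ell^3t^2}.$$

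Hence some realization has at most $1/(\ell^3t^2)$ bad indices and satisfies $\|\tilde u\|_1\le2\sqrt{s_+}$.

For this realization, take $E=\{i:|(W\tilde u)_i|>t/2\}$. It contains every index that is not bad and has $|(Wu)_i|\ge t$. Its elements are either bad or satisfy $|(Wu)_i|>t/4$, so $|E|\le17/t^2$.

Finally, $\tilde u/q$ is an integer vector with $\ell_1$ norm at most $M=2/(\ell^5t^2)$, and $2n/(L\ell^9)\le M\le n$. There are at most $(3en/M)^M\le e^{2\ell M}$ such vectors. $\square$

**2.2. Recursion.** Two more transforms raise the admissible sparsity from $n/L$ to $n/(\log L)^9$.

**Lemma 2.2.** *For every $j\ge1$,*

$$\mathbb E\rho_{s_+}(W_{j+2})\le\mathbb E\rho_s(W_j)+21/\ell.$$

*Proof.* Write $W_{j+2}=F\Pi V$, where $V=W_j\Pi'F$. Each of the four exceptional events below has probability at most $1/L$, since $n/L\ge L^{1/3}$ and $L$ is large.

First condition on $W_j$, and let $v$ be an $s_-$-sparse unit vector. The largest $\lfloor s\rfloor$ entries of $W_j^Tv$ have norm at most $\rho_s(W_j)$. The remainder $z$ has $\|z\|_\infty\le s^{-1/2}$. Hölder's inequality and a fourth moment calculation give

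$$\mathbb E\|F^T\Pi'^Tz\|_{(s_+)}\le K(3s_+/n)^{1/4}\le1/\ell.$$

By (2.3), this norm exceeds $2/\ell$ with probability at most $C_0e^{-c_0n/(L\ell^2)}$. A $1/\ell$-net of the vectors $v$ has at most $e^{2n/(L\ell^3)}$ elements. A union bound and transposition show that, outside an exceptional event,

$$\|Vu\|_{(s_-)}\le\rho_s(W_j)+3/\ell\quad\text{for all }s_+\text{-sparse unit }u.\tag{2.4}$$

Outside a second exceptional event, $V$ is tame. Condition on such a $V$, and write $(\Pi x)_i=\epsilon_ix_{\pi(i)}$. For $s_+$-sparse unit vectors $u,v$, put $a_i=(Vu)_{\pi(i)}$ and $b_i=(F^Tv)_i$. Then

$$\langle v,W_{j+2}u\rangle=\sum_i\epsilon_ia_ib_i.$$

Let $m_i$ and $M_i$ be the smaller and larger of $|a_i|,|b_i|$.

Consider the levels $t=2^\nu\ell^2/\sqrt n\le s_-^{-1/2}$, $\nu=0,1,\dots$. There are at most $\ell$ of them. At each level, apply Lemma 2.1 to $V$ and to $F^T$. For a pair $E,E'$ from the two families and $N=\lceil1/(\ell^3t^2)\rceil$,

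$$\mathbb P\big(|\pi^{-1}(E)\cap E'|\ge N\big)\le\left(\frac{e|E||E'|}{nN}\right)^N\le\left(\frac{289e}{\ell}\right)^N\le e^{-N}.$$

There are at most $\exp(8/(\ell^4t^2))$ pairs. Thus, outside a third exceptional event,

$$\#\{i:m_i\ge t\}\le3/(\ell^3t^2)\tag{2.5}$$

for all levels and all $u,v$.

Now let $u,v$ range over a $1/\ell$-net. Assign each index to the first of the following classes that contains it.

1. *$M_i\le\ell^3/\sqrt n$.* Here $\sum a_i^2b_i^2\le\ell^6/n$. Given $\pi$, the signed sum exceeds $1/\ell$ with probability at most $e^{-n/(2\ell^8)}$. By (2.1), it is at most $1/\ell$ for all net pairs, outside a fourth exceptional event.
2. *$m_i\le M_i/\ell$.* These indices contribute at most $2/\ell$.
3. *$m_i>s_-^{-1/2}$.* There are fewer than $s_-$ such indices. By (2.4), they contribute at most $\rho_s(W_j)+3/\ell$.
4. *All remaining indices.* They satisfy $\ell^2/\sqrt n<m_i\le s_-^{-1/2}$ and $|a_ib_i|\le\ell m_i^2$. By (2.5), they contribute at most $\ell\sum_t4t^2\cdot3/(\ell^3t^2)\le12/\ell$.

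Passing from the net to all $u,v$ costs $2/\ell$. Hence $\rho_{s_+}(W_{j+2})\le\rho_s(W_j)+20/\ell$ with probability at least $1-4/L$. Since $\rho_{s_+}\le1$, the lemma follows. $\square$

**Proposition 2.3.** *There is a constant $C_K$ such that, for $n\ge2$, $1\le s\le n$ and $j\ge2\log^*n+1$,*

$$\mathbb E\rho_s(W_j)\le C_K\left((s/n)^{1/9}+1/\log n\right).$$

*Proof.* Since $\rho_s(W)\le s\max|W_{ab}|$, (2.2) gives

$$\mathbb E\rho_{n^{1/4}}(W_i)=O(n^{-1/4}\sqrt{\log n})\quad\text{uniformly in }i\ge1.\tag{2.6}$$

We may assume that $L_0=n/s$ exceeds both $L_*$ and $18^{18}$. Define $L_{i+1}=\exp(L_i^{1/9})$, and let $p$ be the first index with $L_p\ge n^{3/4}$. The numbers $y_i=L_i^{1/18}$ satisfy $y_{i+1}\ge e^{y_i}$, so $p\le\log^*n$.

If $p=0$, use (2.6). Otherwise, start from (2.6) with $i=j-2p$ and apply Lemma 2.2 with $L=n^{3/4}$. This reaches sparsity at least $n/L_{p-1}$, at a cost of $28/\log n$. Then apply the lemma with $L=L_{p-1},\dots,L_1$. The remaining cost is at most $21\sum_iL_i^{-1/9}\le42L_0^{-1/9}$. $\square$

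## 3. Analysis of the Transform

Let $Q$ be Haar distributed on the orthogonal group. Put $U_0=I$ and $U_{j+1}=F\Pi_jU_j$, so that $U=\Pi_rU_r$. In this section,

$$r_0=\min\{r,\lceil\log n\rceil\},\qquad s=n/\sqrt{r_0}.$$

Since $r_0/\log^*n\to\infty$, Proposition 2.3 gives

$$\theta_n^2:=\frac1{r_0^2}\sum_{0\le i,j<r_0}\mathbb E\rho_s(U_jU_i^T)\longrightarrow0.$$

Let $\mathcal G$ be the event that the same average, without expectations, is at most $\theta_n$. Then $\mathbb P(\mathcal G)\ge1-\theta_n$. On $\mathcal G$,

$$\frac1{r_0}\sum_{j<r_0}\|U_jx\|_{(s)}\le\sqrt{\theta_n}\quad\text{for every unit vector }x.\tag{3.1}$$

To see this, choose $s$-sparse unit vectors $v_j$ with $\langle v_j,U_jx\rangle=\|U_jx\|_{(s)}$. The sum in (3.1) is at most $\|\sum_jU_j^Tv_j\|$, whose square is at most $\sum_{i,j}\rho_s(U_jU_i^T)$.

**3.1. Fixed Frames.** A *$p$-frame* is an $n\times p$ matrix with orthonormal columns. For a lower semicontinuous function $\Phi:\mathbb R^{n\times p}\to[0,1]$, write

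$$\Phi^\eta(Z)=\sup_{\|Z'-Z\|_F\le\eta}\Phi(Z').$$

**Theorem 3.1.** *Fix $p\in\mathbb N$ and $\eta,R>0$. For all sufficiently large $n$, every $p$-frame $X$ and every such $\Phi$ satisfy*

$$\mathbb E[\Phi(UX)\mathbf 1_{\mathcal G}]\le2\,\mathbb E\Phi^\eta(QX)+e^{-Rn}.$$

*Proof.* We use an approximate strong stationary time, in the spirit of [2]. Let $\nu_Y$ be the empirical distribution of the rows of $\sqrt nY$, and let $\gamma_p=N(0,I_p)$. Call a frame $Y$ *typical* if $\mathcal W_2(\nu_Y,\gamma_p)\le\eta/2$, where $\mathcal W_2$ is the quadratic Wasserstein distance. Call it *spread* if any $\lfloor s\rfloor$ of its rows have Frobenius norm at most $2p\sqrt{\theta_n}$.

We first prove that, uniformly over spread frames and for large $n$,

$$\mathbb P(F\Pi Y\text{ is not typical})\le e^{-c's},\qquad c'=c'(p,\eta)>0.\tag{3.2}$$

Replace the $\lfloor s\rfloor$ largest rows of $Y$ by zero to obtain $Y'$. Then $\|Y-Y'\|_F=o(1)$, and the rows of $Y'$ have norm at most $\sqrt{p/s}$. For fixed $a\in\mathbb R^p$, the vector $y=Y'a$ satisfies $\|y\|\to\|a\|$ and $\|y\|_\infty\to0$.

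Let $(c_l)$ be a row of $\sqrt nF$, or the difference of two distinct rows. Then $|c_l|\le2K$, and $\omega=n^{-1}\sum c_l^2$ equals $1$ or $2$, respectively. The variable $\sum c_l^2y_{\pi(l)}^2$ has mean $\omega\|y\|^2$ and variance $O(\sum y_l^4)=o(1)$. Therefore

$$\mathbb E\exp\Big(\mathrm i\sum_lc_l\epsilon_ly_{\pi(l)}\Big)=\mathbb E\prod_l\cos(c_ly_{\pi(l)})\longrightarrow e^{-\omega\|a\|^2/2}.$$

These two cases show that the characteristic function of $\nu_{F\Pi Y'}$ at $a$ converges in $L^2$ to $e^{-\|a\|^2/2}$. Hence $\nu_{F\Pi Y}$ converges weakly in probability to $\gamma_p$. Its second moment is exactly $p$, so it also converges in $\mathcal W_2$. The argument applies along every sequence of spread frames, and is therefore uniform.

Define $\phi(Z)=\sup\mathbb E\langle\sqrt nZ_I,g\rangle$, where the supremum is over couplings of a uniform row index $I$ with $g\sim\gamma_p$. This function is convex and $\sqrt p$-Lipschitz. On frames,

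$$\mathcal W_2(\nu_Z,\gamma_p)^2=2p-2\phi(Z).$$

Thus $\mathbb E\phi(F\Pi Y')=p-o(1)$. If $F\Pi Y$ is not typical, then $\phi(F\Pi Y')\le p-\eta^2/8+o(1)$. Now (2.3) proves (3.2).

Let $T$ be the first $j\in\{1,\dots,r_0\}$ for which $U_jX$ is typical, with $T=\infty$ if there is none. On $\mathcal G$, (3.1) implies that at least half of the frames $U_jX$, $j<r_0$, are spread. Conditioning successively at the times when the frame is spread gives

$$\mathbb P(T=\infty,\mathcal G)\le e^{-c'sr_0/2}=e^{-c'n\sqrt{r_0}/2}\le e^{-Rn}.\tag{3.3}$$

Next condition on $\Pi_0,\dots,\Pi_{j-1}$, on the event $T=j$. Then $Y=U_jX$ is typical and $UX=V\Pi_jY$, where $V$ is orthogonal and independent of $\Pi_j$. An independent Haar frame $Z$ is typical with probability at least $1/2$ for large $n$. In that case, optimal matching of the rows gives a permutation matrix $S$ with $\|Y-SZ\|_F\le\eta$. Given $Z$, the matrix $\Pi_jS$ has the law of $\Pi_j$. Consequently,

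$$\tfrac12\,\mathbb E\Phi(V\Pi_jY)\le\mathbb E\Phi^\eta(V\Pi_jZ)=\mathbb E\Phi^\eta(Z).$$

Average over the conditioning, sum over $j$, and use (3.3). $\square$

Since $\mathcal G$ does not depend on $X$, the theorem permits union bounds over exponentially many vectors.

**Corollary 3.2.** *There is an absolute constant $c_1>0$ with the following property. Fix $\varepsilon,t\in(0,1)$, and let $m\ge\varepsilon n$. For any set of at most $e^{c_1t^2m}$ unit vectors, with probability $1-o(1)$, every $x$ in the set satisfies $|\sqrt{n/m}\,\|Ax\|-1|\le t$.*

*Proof.* For $m$ Haar rows, a deviation exceeding $t/2$ has probability at most $2e^{-2c_1t^2m}$, for some absolute $c_1\le1/2$. Apply Theorem 3.1 with $p=1$, $\eta=t\sqrt\varepsilon/2$ and $R=1$, and take a union bound on $\mathcal G$. $\square$

**3.2. Adaptive Products.** An iteration multiplies $U$ by vectors that depend on $U$. To handle this dependence, we add a little noise to each product.

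A *$p$-step probe* of an orthogonal matrix $V$ starts with an independent random seed. At step $i$, it chooses a vector $x_i$ with $\|x_i\|\le1$, and one of $V,V^T$. Both choices are measurable functions of the seed and the earlier answers. It receives

$$y_i=Vx_i+\sigma g_i\quad\text{or}\quad y_i=V^Tx_i+\sigma g_i,$$

where the $g_i\sim N(0,I/n)$ are independent. Recall that $\mathbb P(\|g_i\|>2)\le e^{-n/2}$.

**Proposition 3.3.** *Fix $p$, $\sigma\in(0,1]$ and $\beta>0$. For large $n$, every $p$-step probe and every event $E$ determined by its seed and answers satisfy*

$$\mathbb P_U(E\cap\mathcal G)\le e^{\beta n}\,\mathbb P_Q(E)+e^{-n/3}.$$

*Proof.* We compare the densities of complete lists of answers, as in Patarin's method in cryptography [17]. Condition on the seed. At a cost of $pe^{-n/2}$, restrict to answers with $\|y_i\|\le3$.

Fixing the answers fixes all choices of the probe. Since $\|V^Tx_i-y_i\|=\|Vy_i-x_i\|$, the joint density of the answers given $V$ is

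$$\left(\frac n{2\pi\sigma^2}\right)^{np/2}\exp\left(-\frac n{2\sigma^2}\|VB-Y\|_F^2\right).$$

Here the $i$th columns of $(B,Y)$ are $(x_i,y_i)$ for a product with $V$, and $(y_i,x_i)$ for a product with $V^T$.

Factor $B=XM$, with $X$ a $p$-frame and $\|M\|_F\le3\sqrt p$. Put $\Phi(Z)=\exp(-n\|ZM-Y\|_F^2/(2\sigma^2))$. For a frame $Z$, we have $\|ZM-Y\|_F\le6\sqrt p$, and hence

$$\Phi^\eta(Z)\le e^{18p\eta n/\sigma^2}\Phi(Z).$$

Apply Theorem 3.1 and integrate over the answers in $E$. The unit ball has volume at most $(2\pi e/n)^{n/2}$, so

$$\mathbb P_U(E\cap\mathcal G)\le2e^{18p\eta n/\sigma^2}\mathbb P_Q(E)+e^{-Rn}(3\sqrt e/\sigma)^{np}+pe^{-n/2}.$$

Take $\eta$ small and $R$ large. $\square$

**3.3. Convex Cones.** All cones in this subsection are closed and convex. We use three facts from [3]. The statistical dimension of a subspace is its dimension. The polar cone satisfies $d(C^\circ)=n-d(C)$. Finally, [3, Theorem I] gives, for $t>0$,

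$$d(C)+d(D)\le n-t\ \Longrightarrow\ \mathbb P(QC\cap D\ne\{0\})\le4e^{-t^2/(16n)}.\tag{3.4}$$

We need two further observations. If $\operatorname{dist}(x,C)\le\theta\|x\|$ for all $x\in C'$, where $\theta\le1$, then $\|P_{C'}g\|\le\|P_Cg\|+\theta\|g\|$. It follows that

$$d(C')\le d(C)+3\theta n.\tag{3.5}$$

Also, let $z$ be uniform on the sphere and $h$ a unit vector. For fixed $0<a\le1/2$ and large $n$,

$$\mathbb P(\langle z,h\rangle\ge a)=(1-a^2)^{n/2+o(n)}\ge e^{-a^2n}.\tag{3.6}$$

For given cones $C\ne\{0\}$ and $D$, define

$$\Delta(V)=\min\{\operatorname{dist}(Vh,D):h\in C,\ \|h\|=1\}.$$

**Lemma 3.4.** *Fix $\varepsilon\in(0,1)$, and put $\gamma=\varepsilon^2/192$ and $b=\varepsilon^2/128$. If $d(C)+d(D)\le(1-\varepsilon)n$ and $n$ is large, then $\mathbb P(\Delta(Q)\le\gamma)\le e^{-bn}$.*

*Proof.* Put $\theta=\varepsilon/6$ and $a=\varepsilon/16$, so that $\gamma=\theta a/2$. For an independent uniform unit vector $z$, the set

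$$C_z=\{x:\operatorname{dist}(x,C)\le\theta\langle z,x\rangle\}$$

is a closed convex cone. By (3.4) and (3.5), $\mathbb P(QC_z\cap D\ne\{0\})\le4e^{-\varepsilon^2n/64}$.

If $\Delta(Q)\le\gamma$, there are a unit vector $h\in C$ and a nonzero $x\in Q^TD$ with $\|x-h\|\le\gamma$. Whenever $\langle z,h\rangle\ge a$, we have $\theta\langle z,x\rangle\ge\theta(a-\gamma)\ge\gamma$, so $x\in C_z$. Thus (3.6) gives

$$\mathbb P(\Delta(Q)\le\gamma)\le4e^{-\varepsilon^2n/64+\varepsilon^2n/256}\le e^{-bn}.\qquad\square$$

We can now prove the main theorem.

**Theorem 3.5.** *Let $U$ be given by (1.2). For every $\varepsilon\in(0,1)$ there is $c=c(\varepsilon)\in(0,1)$ such that, for any deterministic closed convex cones $C,D\subset\mathbb R^n$, the following hold with probability $1-o(1)$. The term $o(1)$ does not depend on the cones.*

1. *If $d(C)+d(D)\le(1-\varepsilon)n$, then $\operatorname{dist}(Uh,D)\ge c\|h\|$ for all $h\in C$.*
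2. *If $d(C)+d(D)\ge(1+\varepsilon)n$, then $UC\cap D\ne\{0\}$.*

*Proof.* For the first part, we may assume $C\neq\{0\}$. We detect a nearly common direction by alternating projections from a random start. Take $\gamma,b$ from Lemma 3.4, and put $a=\sqrt b/2$. Choose an integer $N$ with $(1-\gamma^2)^{N/2}\le a/8$, and set

$$\sigma=\frac a{32N},\qquad c=\frac a{4N}.$$

For orthogonal $V$ and an independent uniform unit vector $z_0$, define

$$z_{i+1}=V^TP_DVP_Cz_i.$$

All iterates lie in the unit ball. They are unchanged if we project instead onto the intersections of the cones with that ball. Running this version with noisy products gives a $2N$-step probe, with output $\tilde z_N$. Projections are nonexpansive, so

$$\|\tilde z_N-z_N\|\le4N\sigma=a/8\tag{3.7}$$

whenever all $\|g_i\|\le2$. Let $E=\{\|\tilde z_N\|>a/2\}$.

If $\Delta(V)>\gamma$, then $\|P_DVx\|^2\le(1-\gamma^2)\|x\|^2$ on $C$, and so $\|z_N\|\le a/8$. Lemma 3.4 and (3.7) give $\mathbb P_Q(E)\le2e^{-bn}$ for large $n$.

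If $\Delta(V)\le c$, choose a unit vector $h\in C$ with $\operatorname{dist}(Vh,D)\le c$. Since $x-P_Cx\in C^\circ$ and $y-P_Dy\in D^\circ$,

$$\langle P_Cx,h\rangle\ge\langle x,h\rangle,\qquad \langle P_Dy,Vh\rangle\ge\langle y,Vh\rangle-c\|y\|.$$

It follows that $\langle z_N,h\rangle\ge\langle z_0,h\rangle-a/4$. By (3.6) and (3.7), the conditional probability of $E$ given such a $V$ is at least $\tfrac12e^{-bn/4}$.

Proposition 3.3, with $\beta=b/4$, now yields

$$\tfrac12e^{-bn/4}\,\mathbb P(\Delta(U)\le c,\mathcal G)\le2e^{-3bn/4}+e^{-n/3}.$$

Since $\mathbb P(\mathcal G)\to1$, the first part follows.

For the second part, apply the first to $C^\circ$ and $-D^\circ$. With probability $1-o(1)$,

$$(UC-D)^\circ=UC^\circ\cap(-D^\circ)=\{0\}.$$

The convex set $UC-D$ is then dense, and hence equals $\mathbb R^n$. Suppose that $UC\cap D=\{0\}$. For $x\in UC$, write $-x=x'-y$ with $x'\in UC$ and $y\in D$. Then $y=x+x'$ lies in both cones, so $-x=x'\in UC$. Thus $UC$ is a subspace, and likewise so is $D$. They are complementary, which gives $d(C)+d(D)=n$, a contradiction. $\square$

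## 4. Application to Compressed Sensing

In Sections 4.1 and 4.2, $J$ and $\bar u$ are deterministic and may depend on $n$. The terms $o(1)$ do not depend on them.

**4.1. Recovery.**

**Theorem 4.1.** *Fix $\varepsilon\in(0,1)$. Let $J:\mathbb R^n\to\mathbb R$ be convex, suppose that $\bar u$ does not minimize $J$, and let $A$ consist of the first $m$ rows of (1.2). With probability $1-o(1)$, the following hold.*

1. *If $m\ge d_J+\varepsilon n$, then $\bar u$ is the unique solution of (1.1). Moreover, whenever $\|\tilde f-A\bar u\|\le\tau$, every minimizer $\hat u$ of $J$ subject to $\|Au-\tilde f\|\le\tau$ satisfies $\|\hat u-\bar u\|\le2\tau/c(\varepsilon)$.*
2. *If $m\le d_J-\varepsilon n$, then $\bar u$ is not a solution of (1.1).*

*Proof.* Let $D$ be the span of the last $n-m$ coordinate vectors. Then $d(D)=n-m$ and $\operatorname{dist}(Uh,D)=\|Ah\|$.

In the first case, Theorem 3.5 gives $\|Ah\|\ge c\|h\|$ on $\mathcal D_J$. This cone contains $u-\bar u$ whenever $J(u)\le J(\bar u)$, which proves both assertions.

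In the second case, consider the closed convex cones $C_t=\{h:J'(\bar u;h)\le-t\|h\|\}$. They increase as $t\downarrow0$. Their union is dense in $\mathcal D_J$, because a strict descent direction exists. By monotone convergence, $d(C_t)\ge d_J-\varepsilon n/2$ for some $t>0$. Theorem 3.5 then gives a strict descent direction in $\ker A$. $\square$

**4.2. Linearized Bregman Iteration.** Yin [22] identified (1.3) with a dual gradient method. Lai and Yin [14] proved linear convergence for the $\ell_1$ norm, with a matrix-dependent rate. The connection between recovery margins and iteration counts is developed in [19]. Theorem 3.5 supplies a margin independent of $n$ for a fast transform, arbitrarily close to the threshold.

**Theorem 4.2.** *In the setting of Theorem 4.1, suppose that $0$ minimizes $J$, that $m\ge d_J+\varepsilon n$, and that $0<\delta<2$. Assume*

$$\Lambda:=\frac{\lambda\operatorname{dist}(0,\partial J(\bar u))}{\|\bar u\|}\ge\frac6\varepsilon.$$

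*There is a constant $C_\varepsilon$ such that, with probability $1-o(1)$, the iterates (1.3) satisfy*

$$\|u^k-\bar u\|\le\frac{C_\varepsilon\Lambda\|\bar u\|}{\sqrt{\delta(2-\delta)(k+1)}}\quad\text{for all }k\ge0.\tag{4.1}$$

*If $J=\|\cdot\|_1$ and $\kappa=1+2\lambda/\min_{\bar u_i\ne0}|\bar u_i|$, then also*

$$\|u^k-\bar u\|\le C_\varepsilon\Lambda\|\bar u\|\left(1-\frac{\delta(2-\delta)}{C_\varepsilon\kappa^2}\right)^{k/2}.\tag{4.2}$$

*Proof.* Let $G$ be any finite convex function not minimized at $\bar u$, and let $v_0$ be its subgradient of least norm there. Then $G'(\bar u;-v_0)=-\|v_0\|^2$. Moving $h$ in the direction $-v_0$ shows that

$$\operatorname{dist}(h,\mathcal D_G)\le G'(\bar u;h)_+/\|v_0\|.\tag{4.3}$$

Put $H=\lambda J+\frac12\|\cdot\|^2$, $\mathcal N=\partial H(\bar u)$ and $\nu=\operatorname{dist}(0,\mathcal N)$. Then $0<\nu\le2\Lambda\|\bar u\|$. By (4.3), every $h\in\mathcal D_H$ lies within $\|h\|/\Lambda$ of $\mathcal D_J$. Hence (3.5) gives $d(\mathcal D_H)\le m-\varepsilon n/2$. By Theorem 3.5, with probability $1-o(1)$, we have $\|Ah\|\ge c\|h\|$ on $\mathcal D_H$, where $c=c(\varepsilon/2)$. The rest of the proof is deterministic.

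Applying (4.3) to $H$ gives $c\|h\|\le\|Ah\|+2H'(\bar u;h)_+/\nu$ for every $h$. With $R=4\nu/c$ and $\varrho=c\nu/4$, it follows that

$$H'(\bar u;h)+R\|Ah\|\ge\varrho\|h\|.$$

Indeed, use the preceding inequality when $\|Ah\|\le c\|h\|/2$, and use $H'(\bar u;h)\ge-\nu\|h\|$ otherwise. Comparing support functions gives

$$B_\varrho\subset\mathcal N-A^TB_R,\tag{4.4}$$

where $B_t$ is the ball of radius $t$ about zero. In particular, $\mathcal S=\{w:A^Tw\in\mathcal N\}$ contains a point of norm at most $R$.

Put $h^k=u^k-\bar u$. For $w^*\in\mathcal S$, we have $\operatorname{prox}_{\lambda J}(A^Tw^*)=\bar u$. Firm nonexpansiveness gives

$$b_k:=\langle w^k-w^*,Ah^k\rangle\ge\|h^k\|^2\ge\|Ah^k\|^2,$$

and therefore

$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-\delta(2-\delta)b_k.\tag{4.5}$$

Iteration (1.3) is gradient descent on $\Psi(w)=H^*(A^Tw)-\langle f,w\rangle$, whose gradient is 1-Lipschitz. Thus $\Psi(w^k)$ is nonincreasing. Strong convexity of $H$ and convexity of $\Psi$ give

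$$\tfrac12\|h^k\|^2\le\Psi(w^k)-\Psi(w^*)\le b_k.$$

Choose $\|w^*\|\le R$ and sum (4.5). This proves (4.1), and also shows that $\|w^k\|\le2R$.

For (4.2), we use Robinson's convex combination argument [18]. Suppose that $\|w\|\le2R$ and $A^Tw=v+e$, where $v\in\mathcal N$ and $\|e\|=\operatorname{dist}(A^Tw,\mathcal N)>0$. By (4.4), there are $v'\in\mathcal N$ and $w'\in B_R$ with $v'-A^Tw'=\varrho e/\|e\|$. For $t=\|e\|/(\|e\|+\varrho)$, the point $(1-t)w+tw'$ belongs to $\mathcal S$. Hence

$$\operatorname{dist}(w,\mathcal S)\le3Rt\le48c^{-2}\operatorname{dist}(A^Tw,\mathcal N).\tag{4.6}$$

When $J=\|\cdot\|_1$, we have $\operatorname{dist}(A^Tw^k,\mathcal N)\le\kappa\|h^k\|$. In coordinate $i$, the distance is exactly $|h_i^k|$ if $\bar u_i=0$ or $u_i^k\bar u_i>0$. Otherwise it is at most $|h_i^k|+2\lambda$, and $|h_i^k|\ge|\bar u_i|$.

Take $w^*$ in (4.5) to be the point of $\mathcal S$ nearest to $w^k$. By (4.6),

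$$\operatorname{dist}(w^{k+1},\mathcal S)^2\le\left(1-\frac{\delta(2-\delta)c^4}{(48\kappa)^2}\right)\operatorname{dist}(w^k,\mathcal S)^2.$$

Since $\|h^k\|\le\operatorname{dist}(w^k,\mathcal S)$, this proves (4.2). $\square$

For the $\ell_1$ norm, $\Lambda$ is $\lambda$ divided by the root mean square of the nonzero entries of $\bar u$. For signals of bounded dynamic range, $\lambda$ can therefore be chosen so that both $\Lambda$ and $\kappa$ are bounded. With the DCT and fixed $\varepsilon,\delta$, relative accuracy $\zeta$ then costs $O(rn\log n\log(2/\zeta))$ operations.

**4.3. Necessity of Scrambling.** Selecting rows of a fixed transform, after a bounded number of rounds of random sign changes, uses $O(n)$ random bits. This is too few for Theorem 4.1.

**Theorem 4.3.** *Fix $\alpha\in(0,1)$ and $B>0$, and let $m=\lfloor\alpha n\rfloor$. Let $A$ be any random $m\times n$ matrix taking at most $e^{Bn}$ values. For large $n$, there are a deterministic polyhedral norm $J$ and a vector $\bar u\ne0$ such that $d_J\le m-c'n$, while $\bar u$ fails to solve (1.1) with probability $1-o(1)$. Here $c'>0$ depends only on $\alpha$ and $B$.*

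*Proof.* Since $\dim\ker A\ge n-m$, averaging over a uniform unit vector shows that some fixed unit vector $x$ satisfies $\|P_{\ker A}x\|^2\ge1-\alpha-o(1)$ with probability $1-o(1)$. On this event, $\ker A$ contains a vector $x+\xi_A$ with

$$\xi_A\perp x,\qquad\|\xi_A\|^2\le\frac\alpha{1-\alpha}+o(1).$$

Choose $\beta\in(0,1)$ and $t>0$ such that

$$\sqrt{1-\beta^2}=e^{-B-1},\qquad t^2\beta^2<\frac\alpha{1-\alpha}<t^2.$$

Let $\Xi\subset x^\perp$ be the convex hull of the normalized nonzero vectors $\xi_A$, an orthonormal basis of $x^\perp$, and the negatives of that basis. Let $C$ be the cone generated by $x+t\Xi$. It is pointed and polyhedral. For large $n$, its interior contains $x$ and every $x+\xi_A$.

Let $g'$ be the projection of a standard Gaussian vector $g$ onto $x^\perp$. The spherical cap bound gives

$$\mathbb P\Big(\max_{\xi\in\Xi}\langle g',\xi\rangle>\beta\|g'\|\Big)\le(e^{Bn}+2n)(1-\beta^2)^{(n-2)/2}=o(1).$$

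Outside this event, $\langle g',\xi\rangle\le\|g'\|\min\{\beta,\|\xi\|\}$ on $\Xi$. Consequently,

$$\|P_Cg\|\le|\langle g,x\rangle|+\frac{t\beta}{\sqrt{1+t^2\beta^2}}\|g'\|.$$

Thus $d(C)/n\le t^2\beta^2/(1+t^2\beta^2)+o(1)$, and the constant on the right is strictly smaller than $\alpha$.

Take $J$ to be the norm with unit ball $(C-x)\cap(x-C)$, and put $\bar u=-x$. Near $\bar u$, this ball coincides with $\bar u+C$, so $\mathcal D_J=C$. With probability $1-o(1)$, the kernel of $A$ contains the strict descent direction $x+\xi_A$. $\square$
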